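\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{K}/_{\mathcal{R}}}
\newcommand{\pred}{\mathit{pred}}

\begin{document}
\title{A Short Proof that Kripke Minimization Equivalence Preserves Linear-Time Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sharma's preservation theorem states that a Kripke structure and its quotient under a Kripke minimization equivalence (KME) satisfy the same linear-time properties. We prove it in two paragraphs, directly from the definitions and under the original assumptions that every state has a predecessor and that the initial state has a label of its own. The proof needs no auxiliary lemma and does not use finiteness. We also show that the corresponding statement for weak KME and stutter-insensitive properties is false as published. For finite structures, we prove that it holds for stutter-insensitive safety properties, and for all stutter-insensitive linear-time properties under an added divergence condition.
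\end{abstract}

\section{Introduction}
A model checker can save work by merging states of a Kripke structure (KS). For linear-time (LT) properties this is exact as long as the merging creates no new trace. Bisimulation guarantees this, because any member of a class can follow any transition of the quotient that leaves the class \cite{BK08}. Sharma \cite{Sha12} introduced Kripke minimization equivalence (KME), which may merge states with different futures. It only asks that all \emph{predecessors} of a class $C$ reach the same classes in two steps through $C$. The main theorem of that paper \cite[Thm.~3]{Sha12} says that the quotient still satisfies exactly the LT properties of the original KS.

The issue in the proof is that a path $C_0C_1\ldots$ of the quotient can no longer be followed through arbitrary members of its classes. We follow it through the smaller sets
\[
E_i=C_i\cap\pred(C_{i+1}).
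\]
The definition of the quotient then says that every state of $E_i$ has a successor in $E_{i+1}$, and so the path lifts.

\paragraph*{Contributions.} We work under the standing assumptions of \cite{Sha12}, recalled in Section~2, and use none of its results.
\begin{itemize}
\item We prove the preservation theorem for KME at full strength, that is, in both directions and for arbitrary LT properties (Theorem~\ref{thm:main}).
\item We refute its analogue for weak KME (WKME) \cite[Thm.~7, Cor.~2]{Sha12} by a KS with four reachable states (Example~\ref{ex:counter}).
\item We prove, by the same lifting argument, that one direction of that analogue always holds. The other holds for stutter-insensitive safety properties, and for all stutter-insensitive properties under a divergence condition (Theorem~\ref{thm:weak}).
\item We obtain short proofs of the comparisons with bisimulation and of compositionality of KME.
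\end{itemize}

\paragraph*{Related work.} KME descends from T-lumpability \cite{Ber08} and weighted lumpability \cite{SK12} of Markov chains. The arXiv version of \cite{Sha12} states its theorems without proofs. We could not consult the text of Sharma's later dissertation \cite{Sha15}. We therefore cannot compare our proof with any given there, or say whether the weak definition is amended there.

Choosing a state with knowledge of the next step is an established idea. It appears in prophecy variables \cite{AL91}, in simulation games with a one-letter buffer \cite[Ex.~2.4]{HLL14}, and in symbolic dynamics, where Yoo \cite[Sect.~6]{Yoo13} recodes a factor map by pairing each symbol with the next few symbols of its image. Our sets $E_i$ are an instance of this idea. For B\"uchi automata, Clemente \cite[Sect.~4]{Cle11} gives a general method for proving quotients correct, which builds longer and longer finite paths and extracts an infinite one using finite branching. For KME we need no game, recoding or extraction: a single path is built, and no choice is ever revised.

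\paragraph*{Organisation of the paper.} Section~2 fixes notation. Section~3 contains the main proof. Section~4 deals with the weak case and Section~5 with composition. Section~6 concludes.

\section{Preliminaries}
\begin{definition}[KS]
A Kripke structure $\K=(S,\to,AP,L,s_0)$ consists of a finite set $S$ of states, a relation ${\to}\subseteq S\times S$ under which every state has a successor, a finite set $AP$, a labeling $L:S\to2^{AP}$, and an initial state $s_0\in S$.
\end{definition}
For $C\subseteq S$, the set $\pred(C)$ of \emph{predecessors} of $C$ consists of the states with a successor in $C$. A \emph{path} is an infinite sequence $t_0\to t_1\to\cdots$, and its \emph{trace} is $L(t_0)L(t_1)\ldots$. It is \emph{initial} if $t_0=s_0$. An equivalence on $S$ \emph{respects labels} if $L$ is constant on each class. The class of $s$ is written $[s]$.

\begin{definition}[LT properties]
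An LT property is a set $P\subseteq(2^{AP})^\omega$. We write $\K\models P$ if $P$ contains the trace of every initial path of $\K$. We call $P$ a \emph{safety property} if it contains every word all of whose finite prefixes extend to words of $P$.
\end{definition}

\begin{definition}[Stuttering]
A \emph{stutter step} is a transition between equally labeled states. Two words are \emph{stutter-equivalent} if they can be written as $A_0^{k_0}A_1^{k_1}\ldots$ and $A_0^{m_0}A_1^{m_1}\ldots$ with $A_i\subseteq AP$ and integers $k_i,m_i\ge1$. An LT property is \emph{stutter-insensitive} if it is closed under stutter-equivalence.
\end{definition}

\paragraph{Assumptions.} As in \cite[Sect.~2]{Sha12}, the given KSs satisfy:
\begin{description}
\item[(A1)] every state has a predecessor;
\item[(A2)] no other state has the label of $s_0$.
\end{description}
In all examples $s_0$ is labeled $\{\$\}$. To meet (A1), each example has an additional unreachable state with a fresh label, a self-loop and a transition to $s_0$, which we leave implicit.

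\section{Kripke Minimization Equivalence}
For $C,D\subseteq S$ let
\[
E(C,D)=C\cap\pred(D).
\]
The condition written $Pbr(p,C,D)=1$ in \cite[Def.~7]{Sha12} is that $p\to s\to t$ for some $s\in C$ and $t\in D$, in other words that $p$ has a successor in $E(C,D)$. Definitions 8 and 9 of \cite{Sha12} thus read as follows.

\begin{definition}[KME and its quotient]\label{def:kme}
A label-respecting equivalence $\R$ on $S$ is a \emph{KME} if, for all classes $C$ and $D$, either all or none of the predecessors of $C$ have a successor in $E(C,D)$. The quotient $\Q$ has the classes as states, and has a transition $C\to'D$ exactly in the first case. Its initial state is $[s_0]$, and $[s]$ has label $L(s)$.
\end{definition}
By (A1), the two cases exclude each other.

\begin{example}\label{ex:kme}
The KS of \cite[Fig.~2]{Sha12} has transitions
\[
s_0\to s_1,s_2,\qquad s_1\to s_3,s_4,\qquad s_2\to s_4,s_5,\qquad s_4\to s_6,\qquad s_3,s_5\to s_7,
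\]
and self-loops at $s_6$ and $s_7$. The label is $\{a\}$ on $C=\{s_3,s_4,s_5\}$, is $\{b\}$ on $s_2,s_6$, and is empty on $s_1,s_7$. Both predecessors of $C$ have a successor in $E(C,\{s_6\})=\{s_4\}$ and one in $E(C,\{s_7\})=\{s_3,s_5\}$. Hence merging $C$ alone gives a KME. Which member of $C$ should be entered depends on the class to be visited next.
\end{example}

\paragraph*{\textbf{Linear-time Properties.}} The following is \cite[Thm.~3]{Sha12}.

\begin{theorem}\label{thm:main}
Let $\K$ be a KS satisfying (A1) and (A2), and let $\R$ be a KME on $\K$. For every LT property $P$,
\[
\K\models P\iff\Q\models P.
\]
\end{theorem}
\begin{proof}
We show that the initial paths of $\K$ and $\Q$ have the same traces. Let $s\to t$, and take a predecessor $p$ of $s$ by (A1). Then $p$ has the successor $s\in E([s],[t])$, so $[s]\to'[t]$. Hence an initial path $s_0s_1\ldots$ of $\K$ gives the initial path $[s_0][s_1]\ldots$ of $\Q$, with the same trace.

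Conversely, let $C_0C_1\ldots$ be an initial path of $\Q$, and put $E_i=E(C_i,C_{i+1})$. Since $C_0\to'C_1$, the set $E_0$ is non-empty, and $E_0\subseteq C_0=\{s_0\}$ by (A2). So $s_0\in E_0$. Any $s_i\in E_i$ is a predecessor of $C_{i+1}$. Since $C_{i+1}\to'C_{i+2}$, it has a successor $s_{i+1}\in E_{i+1}$. Choosing these successors in turn gives an initial path $s_0s_1\ldots$ of $\K$ with $s_i\in C_i$ for all $i$, and hence with the same trace.\qed
\end{proof}

\begin{corollary}
Under the same assumptions, $\K$ and $\Q$ satisfy the same LTL formulas.
\end{corollary}

\begin{remark}\label{rem:lift}
The proof does not use finiteness of $S$, and uses (A2) only through $[s_0]=\{s_0\}$. It also lifts a path $C_0C_1\ldots$ that is not initial: every predecessor of $C_0$ has a successor in $E_0$, and the construction can start there.
\end{remark}

\paragraph*{\textbf{Structural Properties.}} The same notation gives \cite[Thms.~1 and~2]{Sha12}. Following that paper, write $\K\star\Q$ if some KME on the disjoint union of $\K$ and $\Q$ relates each $s\in S$ to $[s]$. Recall that \emph{bisimilarity} is the coarsest label-respecting equivalence under which related states have successors in the same classes.

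\begin{proposition}\label{prop:star}
For every KME $\R$ on $\K$ we have $\K\star\Q$. Bisimilarity is a KME, and some KMEs relate states that are not bisimilar.
\end{proposition}
\begin{proof}
Partition the disjoint union into the sets $C^*=C\uplus\{C\}$. A predecessor of $C^*$, whether it lies in $\K$ or in $\Q$, has a successor in $E(C^*,D^*)$ exactly when $C\to'D$. So this partition is a KME. For bisimilarity, each $E(C,D)$ is empty or all of $C$, which gives the KME condition. In Example~\ref{ex:kme}, the states $s_3$ and $s_4$ are related but not bisimilar.\qed
\end{proof}

\section{Weak Kripke Minimization Equivalence}
The weak variant allows extra steps before the move to the next class. The introduction of \cite{Sha12} requires these steps to stay within one class, whereas its Definitions 14 and 16 speak of stutter steps. We cover both readings and call the permitted steps \emph{inert}. Under either reading, steps within a class are inert, inert steps preserve the label, and whether a step is inert depends only on the classes of its ends.

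For classes $C\ne D$, let $W(C,D)$ be the set of states of $C$ that reach $D$ by zero or more inert steps followed by one arbitrary step. (The last step may change the label, as in \cite[Ex.~5]{Sha12}. Otherwise the quotient could never leave its initial class.) The condition $WPbr(p,C,D)=1$ of \cite{Sha12} says that $p$ has a successor in $W(C,D)$. We call the states of $\pred(C)\setminus C$ the \emph{outer predecessors} of $C$.

\begin{definition}[WKME and its quotient]
A label-respecting equivalence $\R$ is a \emph{WKME} if, for all classes $C\ne D$, either all or none of the outer predecessors of $C$ have a successor in $W(C,D)$. The states, labels and initial state of $\Q$ are as in Definition~\ref{def:kme}. For each class $C$ fix a predecessor $p_C$, outer if possible. Then
\begin{itemize}
\item for $D\ne C$, we have $C\to'D$ iff $p_C$ has a successor in $W(C,D)$;
\item $C\to'C$ iff some state of $C$ lies on a cycle of inert steps.
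\end{itemize}
\end{definition}
These are Definitions 15 and 16 of \cite{Sha12}, with the choice of predecessor made explicit. All outer predecessors give the same transitions.

\paragraph*{\textbf{Stutter-insensitive Linear-time Properties.}} Theorem 7 and Corollary 2 of \cite{Sha12} assert that WKME quotients preserve all stutter-insensitive LT properties, and all LTL formulas without the next operator. Both assertions fail.

\begin{example}\label{ex:counter}
Let $L(u)=L(v)=\{a\}$ and $L(q)=\{b\}$, with transitions
\[
s_0\to u,\qquad u\to u,\qquad u\to q,\qquad q\to v,\qquad v\to q.
\]
Let $\R$ be equality of labels, so that the two readings of ``inert'' coincide. The only class with more than one state is $C=\{u,v\}$. We have $W(C,\{q\})=C$, and $W(C,D)$ is empty for every other $D\ne C$. Thus $\R$ is a WKME, and the choice of $p_C$ is immaterial.

After visiting $q$, a path of $\K$ alternates between $v$ and $q$. So $\K$ satisfies the stutter-insensitive property $\Diamond b\Rightarrow\Box\Diamond b$. The quotient violates it along the path $\{s_0\}\,C\,\{q\}\,C^\omega$.
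\end{example}

No other choice of transitions between these classes would help. The traces $\{\$\}\{a\}^\omega$ and $\{\$\}(\{a\}\{b\})^\omega$ of $\K$ force, even up to stuttering, every transition of the offending path. The fault is that $s_0$ can enter $C$ and stay forever, while $q$ cannot. We therefore adapt the usual notion of divergence sensitivity \cite{BK08} to predecessors.

\begin{definition}[Divergence condition]
Let $W(C,C)$ be the set of states of $C$ that start an infinite path of stutter steps. A WKME \emph{respects divergence} if, whenever $C\to'C$, every outer predecessor of $C$ has a successor in $W(C,C)$.
\end{definition}

\begin{theorem}\label{thm:weak}
Let $\K$ be a finite KS satisfying (A1) and (A2), let $\R$ be a WKME on $\K$, and let $P$ be a stutter-insensitive LT property. Then $\Q\models P$ implies $\K\models P$. The converse holds if $\R$ respects divergence or if $P$ is a safety property.
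\end{theorem}
\begin{proof}
Cut an initial path of $\K$ into maximal segments that stay within one class, and let $C_0,C_1,\ldots$ be their classes. If segment $i$ is finite, its first state lies in $W(C_i,C_{i+1})$. That state is a successor of an outer predecessor of $C_i$ if $i>0$, and of $p_{C_0}$ if $i=0$. Hence $C_i\to'C_{i+1}$. If segment $n$ is infinite, it contains a cycle because $S$ is finite, so $C_n\to'C_n$. Thus $C_0C_1\ldots$ or $C_0\ldots C_{n-1}C_n^\omega$ is an initial path of $\Q$ with a stutter-equivalent trace. This proves the first implication.

For the converse let $\K\models P$, and suppose first that $\R$ respects divergence. Take an initial path of $\Q$ with trace $\rho$. Delete consecutive repetitions of classes to obtain $C_0,C_1,\ldots$. If this sequence ends with $C_n$, then $C_n\to'C_n$, and we put $C_{n+1}=C_n$. Let $W_i=W(C_i,C_{i+1})$. Since $C_0\to'C_1$, the set $W_0\subseteq\{s_0\}$ is non-empty, so $s_0\in W_0$.

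Suppose we have reached $s\in W_i$ and $C_i\ne C_{i+1}$. Follow inert steps from $s$ to a predecessor $p$ of $C_{i+1}$, using as few steps as possible. Then $p\notin C_{i+1}$, since otherwise $p\ne s$ and we could have stopped one step earlier. So $p$ is an outer predecessor of $C_{i+1}$. As $C_{i+1}\to'C_{i+2}$, it has a successor in $W_{i+1}$, to which we move. If the sequence ends with $C_n$, we finish with an infinite path of stutter steps from the state reached in $W_n$. The $i$-th piece of the resulting path carries the label of $C_i$ throughout. Its trace is therefore stutter-equivalent to $\rho$, and $\rho\in P$.

Now let $P$ be a safety property and $\R$ any WKME. The divergence condition was used only to enter a final set $W_n$. So it remains to treat $\rho=wA^\omega$, where $A$ is the label of $C_n$ and $w$ is the trace before the final stay in $C_n$. The construction still reaches some state of $C_n$. Continuing arbitrarily from there gives a trace of $\K$ that is stutter-equivalent to $wA\sigma$ for some infinite word $\sigma$. Hence $wA^k\sigma\in P$ for all $k\ge1$. Every prefix of $\rho$ thus extends to a word of $P$, and $\rho\in P$.\qed
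\end{proof}

The added condition keeps the comparisons in \cite[Thms.~5 and~6]{Sha12} valid. A label-respecting equivalence is a \emph{divergence-sensitive stutter bisimulation} if every class $C$ has two properties. First, if one state of $C$ has a successor in a class $D\ne C$, then every state of $C$ can reach $D$ without leaving $C$ before the last step. Second, if one state of $C$ can stay in $C$ forever, then all can.

\begin{proposition}
Every KME and every divergence-sensitive stutter bisimulation is a WKME that respects divergence. Some WKME that respects divergence relates two states that no relation of either kind relates.
\end{proposition}
\begin{proof}
For the first claim it suffices to show that, if $W(C,D)$ is non-empty (allowing $D=C$), then every predecessor $p$ of $C$ has a successor in it. Take a path witnessing that some state lies in $W(C,D)$, extended to be infinite. For a KME, project it to the quotient of Definition~\ref{def:kme} and lift it from a successor of $p$, by Remark~\ref{rem:lift}. For a divergence-sensitive stutter bisimulation, start at any successor of $p$ in $C$, and match each change of class by the first property and a final infinite stay by the second. In both cases the new path visits the same classes up to repetition, so it is again a witness.

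For the second claim take $s_0\to u\to v\to y$ and $u\to x$, with self-loops at $x$ and $y$, and let only $u$ and $v$ share a label. The class $C=\{u,v\}$ has one outer predecessor and meets no cycle, so equality of labels is a WKME that respects divergence. No other label-respecting equivalence relates $u$ and $v$. It is not a stutter bisimulation, because $v$ cannot reach $x$. It is not a KME, because $s_0$ and $u$ are both predecessors of $C$, but only $s_0$ has a successor in $E(C,\{x\})=\{u\}$.\qed
\end{proof}

\section{Synchronous Parallel Composition}
We finally prove \cite[Thm.~8]{Sha12}.

\begin{definition}[Synchronous product]
For $\K_1=(S_1,\to_1,AP_1,L_1,t_0)$, the KS $\K\otimes\K_1$ has states $S\times S_1$, initial state $(s_0,t_0)$ and labels $L(s)\cup L_1(t)$. It has a transition $(s,t)\to(s',t')$ iff $s\to s'$ and $t\to_1t'$.
\end{definition}

\begin{theorem}
Let $\K$ and $\K_1$ satisfy (A1), and let $\R$ be a KME on $\K$. Identifying $(C,t)$ with $C\times\{t\}$, the KS $\Q\otimes\K_1$ is a KME quotient of $\K\otimes\K_1$. In particular, $(\K\otimes\K_1)\star(\Q\otimes\K_1)$.
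\end{theorem}
\begin{proof}
The product satisfies (A1), and its partition into the sets $C\times\{t\}$ respects labels. A predecessor of $C\times\{t\}$ has a successor in $E(C\times\{t\},D\times\{t'\})$ exactly when $C\to'D$ and $t\to_1t'$. This condition is independent of the predecessor, so the partition is a KME. It is also the transition rule of $\Q\otimes\K_1$, and the labels and initial states agree. The last claim follows from Proposition~\ref{prop:star}, whose proof does not use (A2).\qed
\end{proof}

\section{Conclusions and Future Work}
Under (A1) and (A2), preservation of LT properties by KME comes down to one invariant: the current state lies in the current class and has a successor in the next one. In the weak setting, the same invariant lifts every path that changes class infinitely often. A path that stays in one class forever need not lift, which is why the published weak theorem fails. Our divergence condition is sufficient to repair it. We leave open whether a weaker local condition describes exactly those WKMEs that preserve all stutter-insensitive LT properties.

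\end{document}
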